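# A variational inclusion problem on which no choice of step sizes accelerates the forward–backward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward–backward splitting for $0\in\nabla F(x)+Bx$, where $F$ is convex with 1-Lipschitz gradient and $B$ is maximal monotone. When $B$ is a subdifferential, suitable step sizes are known to accelerate the algorithm. For every sufficiently large condition number $\kappa$, we construct one problem of dimension $O(\log\kappa)$ and one starting point for which *every* sequence of positive step sizes leaves a relative error of at least $\frac13e^{-Mn/\kappa}$ after $n$ iterations, with $M$ independent of $\kappa$ and $n$. A constant step is therefore worst-case optimal up to a constant factor, even among steps chosen by line search, at random, or with full knowledge of the problem. Without strong convexity, one problem in $\ell^2$ forces a residual of at least $c\,n^{-1/2}(\log n)^{-5}$ for all step sizes. Both bounds persist under inertial parameters in $[0,\theta]$ for a fixed $\theta<1$, provided that the gradient is evaluated at the current iterate whenever the step exceeds 2.

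**MSC:** 47H05; 47J25; 65K15; 90C25

**Keywords:** Variational inclusion problem; Forward–backward splitting; Step sizes; Inertial method; Lower bound

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$, and let $B$ be a maximal monotone operator on $H$. The variational inclusion problem asks for a point $x^*$ with
$$0\in Ax^*+Bx^*. \tag{1.1}$$
We are concerned with $A=\nabla F$, where $F$ is convex and $\nabla F$ is 1-Lipschitz. If $B=\partial G$, then (1.1) is the minimization of $F+G$. Other choices of $B$ give variational inequalities and saddle point problems.

With $J_\lambda=(I+\lambda B)^{-1}$, the forward–backward splitting algorithm [1, 2] reads
$$x_{n+1}=J_{\lambda_n}(x_n-\lambda_nAx_n),\qquad n=0,1,2,\dots. \tag{1.2}$$
If $F$ is $(1/\kappa)$-strongly convex, then the step $\lambda_n=1$ reaches relative accuracy $\varepsilon$ within $\lceil\kappa\log(1/\varepsilon)\rceil$ iterations.

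Tianchai [3] studied an inertial viscosity version of (1.2), with inertial parameters $\theta_n\in[0,\theta]$, $\theta<1$. That paper compares nine step-size sequences numerically and recommends an alternating one for fast convergence [3, Remark 4.11]. This raises the question of how much the *best* choice of $\{\lambda_n\}$ can gain.

If $A$ is only inverse strongly monotone, the answer for (1.2) is elementary. Take $B=0$, and let $A$ multiply $\mathbb C$ by $a=\mu+i\sqrt{\mu-\mu^2}$, where $\mu=1/\kappa$. Then $|1-\lambda a|^2\ge1-\mu$ for every $\lambda$.

In all four examples of [3], however, $A$ is a gradient, and in that case step sizes can change the order of convergence. This was shown for $B=0$ by Young [4] for quadratic $F$, and by Altschuler and Parrilo [5] for general $F$. Bok and Altschuler [6] extended it as follows.

**Theorem B** ([6, Corollary 2]). *Let $F$ be $(1/\kappa)$-strongly convex, and let $B=\partial G$. There are step sizes for which (1.2) reaches relative accuracy $\varepsilon$ in $O(\kappa^{s}\log(1/\varepsilon))$ iterations, where $s=\log_{1+\sqrt2}2\approx0.786$.*

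Lower bounds for $B=0$ were obtained by Ma and Chen [7] and by Ye and Liu [8, 9]. Jeong and Hong [10] proved the sharp one in the convex case.

**Theorem J** ([10, Theorem 1.1]). *There is $c>0$ such that, for every list of $n$ step sizes, some $F$ and $x_0\ne x^*$ satisfy $F(x_n)-F(x^*)\ge c\,n^{-1/s}\|x_0-x^*\|^2$ in (1.2) with $B=0$.*

In Theorem J the problem is chosen after the steps. This order matters, since adaptive steps can beat the bound [11].

In this paper, we show that Theorem B has no counterpart for maximal monotone $B$, even when *the steps are chosen after the problem*. We treat the more general scheme
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=J_{\lambda_n}\bigl(y_n-\lambda_n\nabla F(v_n)\bigr),\end{cases}\qquad x_{-1}=x_0, \tag{1.3}$$
where, for a fixed $\theta\in[0,1)$,

- (C1) $\lambda_n\in(0,\infty)$;
- (C2) $\theta_n\in[0,\theta]$;
- (C3) $v_n\in\{x_n,y_n\}$, and $v_n=x_n$ whenever $\lambda_n>2$.

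This contains (1.2) and the inertial method of Moudafi and Oliny [12] with arbitrary positive steps. It also contains the inertial step used in [3, 13], over the whole classical range $\lambda_n\le2$.

For each large $\kappa$, we construct a single problem on which all these sequences need $\Omega(\kappa\log(1/\varepsilon))$ iterations (Theorem 3.1). We also construct a single problem on which none improves the residual rate $n^{-1/2}$ by more than a power of $\log n$ (Theorem 3.2).

The general idea of turning long steps against the algorithm also underlies [7–10], where the function depends on the steps. Here one fixed problem has to react to all of them. It is a direct sum of blocks, one for each dyadic step length $t$, and each block contains a slow plane rotation. The gradient at the old point and the resolvent at the new point together create two walls at a relative distance of order $\eta$ ahead of the iterate. A step longer than $t$ is deflected outward and increases the radius by a relative amount of order $\eta$. A shorter step loses only $O(\eta^2)$. A counting argument shows that every sequence either excites some block or makes little progress on the slowest one.

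We apply the results to step-size rules, variational inequalities and saddle point problems.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$ and identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$. The normal cone of a closed convex set $C$ is $N_C$. A bounded linear operator $K$ is *skew* if $K^*=-K$. We put $T=J_1(I-\nabla F)$ and call $\|x-Tx\|$ the *residual* of $x$. A sequence generated by (1.3) under (C1)–(C3) is called *admissible*.

**Lemma 2.1** ([14]). *Let $F$ be convex with 1-Lipschitz gradient, let $B$ be maximal monotone, and let $x^*$ solve (1.1).*

(i) *$I-\nabla F$ is nonexpansive. It is $(1-\mu)$-Lipschitz if $F$ is $\mu$-strongly convex.*

(ii) *$\|Tx-x^*\|^2\le\|x-x^*\|^2-\frac12\|x-Tx\|^2$ for all $x$.*

(iii) *If $K$ is skew and $C$ is nonempty, closed and convex, then $K+N_C$ is maximal monotone.*

Since $(I-\nabla F)x-(I-\nabla F)Tx\in(\nabla F+B)Tx$, part (i) gives
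$$\operatorname{dist}\bigl(0,(\nabla F+B)Tx\bigr)\le\|x-Tx\|. \tag{2.1}$$

A *conic problem* is problem (1.1) on $\mathbb R^d$ or $\ell^2$ with $A=\nabla F$ and $B=K+N_C$, where

- $F$ is convex, positively homogeneous of degree two, and has 1-Lipschitz gradient;
- $K$ is skew;
- $C$ is a product of copies of $\mathbb R$ and $[0,\infty)$.

Every conic problem has the solution $x^*=0$. Multiplying $x_0$ by a positive number multiplies all iterates by that number. A direct sum of conic problems is conic, and (1.3) acts on each summand separately.

For steps $\lambda_0,\dots,\lambda_{n-1}$ and a constant $M_1\ge1$, put
$$N(t)=\#\{k<n:\lambda_k>t\},\qquad S_p(t)=\sum_{k<n,\ \lambda_k\le t}\lambda_k^p,$$
$$\Psi(\eta,\mu,t)=\frac\eta6N(t)-M_1\Bigl(\frac{\eta^2}{t^2}S_2(t)+\mu S_1(t)\Bigr). \tag{2.2}$$

**Lemma 2.2.** *Let $t_j=2^j$, $j_0\ge1$ and $\varepsilon_0=1/(72M_1)$. Suppose that $\eta_j\in(0,1]$ and $\mu_j>0$ satisfy, for all $j\ge j_0$,*

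- (S1) $t_j^{-2}\le\mu_j$ *and* $\mu_{j+1}\le\mu_j/2$;
- (S2) $\sum_{l\ge j_0}t_l\mu_l/\eta_l\le\varepsilon_0$;
- (S3) $\eta_j^2t_j^{-2}\sum_{l=j_0}^jt_l^2\mu_l/\eta_l\le\varepsilon_0\mu_j$.

*Put $M_2=2M_1t_{j_0}^2$. For any $n$ positive steps and any $L\ge j_0$, there is $j\in\{j_0,\dots,L\}$ such that*
$$\Psi_j:=\Psi(\eta_j,\mu_j,t_j)\ge L-j-1-2M_2\mu_Ln.$$

*Proof.* Let $Y=\max_{j_0\le l\le L}\eta_lN(t_l)/\mu_l$. Splitting the steps into dyadic ranges gives
$$S_p(t_j)\le nt_{j_0}^p+2^p\sum_{j_0\le l<j}t_l^pN(t_l).$$
For $j\le L$, conditions (S1)–(S3) therefore yield
$$S_1(t_j)\le nt_{j_0}+2\varepsilon_0Y,\qquad \eta_j^2t_j^{-2}S_2(t_j)\le\mu_j\bigl(nt_{j_0}^2+4\varepsilon_0Y\bigr).$$
Hence
$$\Psi_j\ge\eta_jN(t_j)/6-\mu_j(M_2n+Y/12).$$
If $Y/12\ge M_2n+1/\mu_L$, take an index $j$ attaining $Y$. Then $\Psi_j\ge\mu_j/\mu_L\ge2^{L-j}\ge L-j$. Otherwise $\Psi_L\ge-1-2M_2\mu_Ln$. ∎

## 3 Main results

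**Theorem 3.1.** *Let $\theta\in[0,1)$ and $\omega>0$. There are constants $\kappa_0$ and $M$, depending only on $\theta$ and $\omega$, with the following property. For every $\kappa\ge\kappa_0$, there are a conic problem on $\mathbb R^d$ and a point $x_0\in C\setminus\{0\}$ such that $d\le M\log\kappa$, $F$ is $(1/\kappa)$-strongly convex, $\|K\|\le\omega$, and every admissible sequence starting at $x_0$ satisfies*
$$\|x_n-x^*\|\ge\tfrac13e^{-Mn/\kappa}\|x_0-x^*\|\qquad\text{for all }n\ge0.$$

**Theorem 3.2.** *Let $\theta\in[0,1)$ and $\omega>0$. There are a conic problem on $\ell^2$ with a unique solution and $\|K\|\le\omega$, a point $x_0\in C\setminus\{0\}$, and a constant $c>0$ such that every admissible sequence starting at $x_0$ satisfies*
$$\|x_n-Tx_n\|\ge\frac{c\,\|x_0-x^*\|}{\sqrt n\,(\log n)^5}\qquad\text{for all }n\ge2.$$

Both problems are direct sums of the following blocks.

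**Proposition 3.3.** *There are $\eta_0\in(0,1)$ and $M_1\ge1$, depending only on $\theta$, with the following property. Let $t>0$,*
$$0<\eta\le\eta_0,\qquad \eta^{-6}t^{-2}\le\mu\le\eta^2t^{-1}. \tag{3.1}$$
*Then there are a conic problem of dimension at most $M_1/\eta$ and a unit vector $x_0\in C$ such that $F$ is $\mu$-strongly convex, $\|K\|\le t^{-1/2}$, and every admissible sequence starting at $x_0$ satisfies, for all $n$,*
$$\|x_n\|\ge e^{\Psi(\eta,\mu,t)},\qquad \operatorname{dist}\bigl(0,(\nabla F+B)x_n\bigr)\ge\frac{\eta}{2t}\,e^{\Psi(\eta,\mu,t)}.$$

*Proof.* Put $\sigma=1-\theta$ and $\rho=\mu t$. By (3.1), $t\ge\eta^{-8}$ and $\eta^{-6}/t\le\rho\le\eta^2$. All constants in $O(\cdot)$ depend only on $\theta$, and $\eta_0$ is taken sufficiently small in terms of $\theta$.

**Step 1: the problem.** Let $r=\sigma\eta/20$ and $m=\lceil2\pi/r\rceil$. There are $2m$ indices $\alpha=(j,\pm)$, $0\le j<m$. For $z\ne0$, let $\delta_\alpha(z)\in[0,\pi]$ be the angle between $z$ and $e^{2\pi ij/m}$. For each $z\neq0$, some $j$ has $\delta_{(j,\pm)}(z)\le r/2$. Put
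$$\nu_\alpha=(\pm1-i)e^{2\pi ij/m},\qquad b_+=\tfrac12,\qquad b_-=1.$$
Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
$$\beta_\alpha(z)=3-(3-b_\pm)\chi\bigl(\delta_\alpha(z)/r\bigr),\qquad \varphi_\alpha(z)=\beta_\alpha(z)|z|-\eta^{-1}\langle\nu_\alpha,z\rangle .$$
Thus $\beta_\alpha\ge b_\pm$, with equality if $\delta_\alpha\le r/2$, and $\beta_\alpha=3$ if $\delta_\alpha\ge r$.

For $x=(z,h)\in\mathbb C\times\mathbb R^{2m}$, let
$$E_\alpha=\varphi_\alpha(z)\,h_\alpha\,\chi\bigl(\eta^2t\,h_\alpha/|z|\bigr)\qquad(E_\alpha=0\text{ if }z=0),$$
$$\hat F(x)=\rho|z|^2+\frac{3t}{16}\|h\|^2+\sum_\alpha E_\alpha,$$
$$\hat Kx=\Bigl(-i\eta z-\eta^{-1}\sum_\alpha h_\alpha\nu_\alpha,\ \bigl(\eta^{-1}\langle\nu_\alpha,z\rangle\bigr)_\alpha\Bigr).$$
We take $F=\hat F/t$, $K=\hat K/t$, $C=\mathbb C\times[0,\infty)^{2m}$ and $x_0=(1,0)$. The operator $K$ is skew, and $\|K\|=O(\eta^{-3/2}/t)\le t^{-1/2}$.

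As a function of $(z,h_\alpha)$, each $E_\alpha$ is smooth away from the origin and positively homogeneous of degree two. Hence its gradient is Lipschitz. The function $\varphi_\alpha$ and its first two derivatives are $O(|z|/\eta)$, $O(1/\eta)$ and $O(1/(\eta^2|z|))$, respectively. Since $|h_\alpha|\le|z|/(\eta^2t)$ on the support of $E_\alpha$, differentiation gives
$$\nabla_zE_\alpha=O\Bigl(\frac{|z|}{\eta^3t}\Bigr),\quad \nabla_z^2E_\alpha=O\Bigl(\frac1{\eta^4t}\Bigr),\quad \partial_\alpha\nabla_zE_\alpha=O\Bigl(\frac1\eta\Bigr),\quad \partial_\alpha^2E_\alpha=O(\eta t),$$
where $\partial_\alpha=\partial/\partial h_\alpha$.

There are $O(1/\eta)$ indices. For $z\ne0$, the Hessian form of $\sum E_\alpha$ in a direction $(\xi,\zeta)$ is therefore
$$O\bigl(\eta^{-5}t^{-1}|\xi|^2+\eta^{-3/2}|\xi|\,\|\zeta\|+\eta t\|\zeta\|^2\bigr)=O(\eta)\bigl(\rho|\xi|^2+t\|\zeta\|^2\bigr).$$
So the Hessian form of $\hat F$ lies almost everywhere between $\rho|\xi|^2+\frac t4\|\zeta\|^2$ and $3\rho|\xi|^2+\frac t2\|\zeta\|^2$. Thus $F$ is $\mu$-strongly convex with 1-Lipschitz gradient. The same estimates give, for $z\neq0$,
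$$|\nabla_z\hat F(x)|\le3\rho|z|,\qquad \partial_\alpha\hat F(x)=\varphi_\alpha(z)+\tau_\alpha h_\alpha\quad\text{with }\tau_\alpha=\tau_\alpha(x)\in[t/4,t/2]. \tag{3.2}$$

**Step 2: the equations of one iteration.** Let $x_n=(z_n,h_n)$ be admissible, so that $h_n\ge0$. Put
$$\gamma_n=\frac{\lambda_n}t,\qquad w_n=\frac{z_n-z_{n-1}}{\eta z_{n-1}},\qquad q_{n,\alpha}=h_{n,\alpha}+\frac\theta\sigma(h_{n,\alpha}-h_{n-1,\alpha})_+ .$$
Then $h_{n,\alpha}\le q_{n,\alpha}\le h_{n,\alpha}/\sigma$. We use the orthogonal coordinates
$$p_\pm(w)=-\langle\pm1-i,w\rangle=\operatorname{Im}w\mp\operatorname{Re}w,\qquad |w|^2=\tfrac12(p_+^2+p_-^2).$$
We prove the following by induction on $n$:

- (a) $z_n\ne0$ and $-\sigma/100\le p_\pm(w_n)\le b_\pm+\sigma/100$;
- (b) $\sum_\alpha q_{n,\alpha}\le4\eta^2|z_n|/\sigma$;
- (c) $h_{n,\alpha}=0$ whenever $\delta_\alpha(z_n)\le r/2$.

These hold for $n=0$. Assume that they hold up to $n$, and write $\gamma=\gamma_n$. To analyze this iteration, we rescale and rotate the coordinates, including the vectors $\nu_\alpha$, so that $z_n=1$. Then $y_n=(1+\eta\hat w,\hat h)$, where
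$$\hat w=\frac{\theta_nw_n}{1+\eta w_n},\qquad \hat h=h_n+\theta_n(h_n-h_{n-1}),\qquad \hat h_\alpha\le\min\{q_{n,\alpha},2h_{n,\alpha}\}.$$
By (a),
$$|\hat w|\le0.9,\qquad p_\pm(\hat w)=\theta_np_\pm(w_n)+O(\eta)\le b_\pm-0.48\sigma. \tag{3.3}$$

The resolvent is single-valued. Hence $w=w_{n+1}$ and $a_\alpha=\eta^{-2}h_{n+1,\alpha}$ form the unique solution of
$$w=\hat w+\gamma\Bigl(i(1+\eta w)-g/\eta+\sum_\alpha a_\alpha\nu_\alpha\Bigr), \tag{3.4}$$
$$\eta^2a_\alpha=\Bigl(\hat h_\alpha-\gamma\,\partial_\alpha\hat F(v_n)-\gamma\eta^{-1}\langle\nu_\alpha,1+\eta w\rangle\Bigr)_+, \tag{3.5}$$
where $g=\nabla_z\hat F(v_n)$ and $|g|\le4\rho\le4\eta^2$.

Call $\alpha$ *near* if $\delta_\alpha(z_n)<r$, and *far* otherwise. For near $\alpha$, we have $\nu_\alpha=\pm1-i+O(\eta)$.

**Step 3: small steps, $\gamma<\sigma/8$.** Regard (3.5) as defining $a_\alpha$ in terms of $w$. We claim that, on the disc $|w-\hat w|\le\sigma/6$,
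$$\eta^2a_\alpha\le(\hat h_\alpha-\sigma\gamma/5)_+. \tag{3.6}$$

If $v_n=x_n$, then by (3.2) the bracket in (3.5) is at most $\hat h_\alpha-\gamma(\beta_\alpha(1)+\langle\nu_\alpha,w\rangle)$. For far $\alpha$, we have $\beta_\alpha(1)+\langle\nu_\alpha,w\rangle\ge1$. For near $\alpha$, (3.3) gives
$$\beta_\alpha(1)+\langle\nu_\alpha,w\rangle\ge b_\pm-p_\pm(w)-O(\eta)\ge\bigl(0.48-\sqrt2/6\bigr)\sigma-O(\eta)\ge\sigma/5 .$$

If $v_n=y_n$ and $\gamma t\le2$, then the bracket equals
$$(1-\gamma\tau_\alpha)\hat h_\alpha-\gamma\bigl(\beta_\alpha(1+\eta\hat w)\,|1+\eta\hat w|+\langle\nu_\alpha,w-\hat w\rangle\bigr).$$
Here $0\le1-\gamma\tau_\alpha\le1$, and the last parenthesis is at least $\frac12-\frac{\sqrt2}6-O(\eta)\ge\frac15$. By (C3), these two cases prove (3.6).

By (3.6) and (b), we have $\sum a_\alpha=O(1)$, and all $a_\alpha$ vanish unless $\gamma=O(\eta^2)$. The right side of (3.4) therefore lies within $\gamma(1+O(\eta))+O(\eta^2)\le\sigma/6$ of $\hat w$. By Brouwer's theorem and uniqueness, $w_{n+1}$ lies in the disc. Consequently,
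$$w_{n+1}=\theta_nw_n+i\gamma_n+O\bigl(\eta|w_n|^2+\eta\gamma_n|w_{n+1}|+\gamma_n\rho/\eta+\gamma_n\mathbf 1_{\{h_{n+1}\ne0\}}\bigr). \tag{3.7}$$
The error here is $O(\eta)$, and $\theta_np_\pm(w_n)+\gamma_n<b_\pm$. Thus
$$p_\pm(w_{n+1})=\min\{\theta_np_\pm(w_n)+\gamma_n,\ b_\pm\}+O(\eta). \tag{3.8}$$

If $h_{n+1,\alpha}>0$, then (3.6) gives $h_{n+1,\alpha}-h_{n,\alpha}\le\theta(h_{n,\alpha}-h_{n-1,\alpha})_+-\sigma\gamma/5$. Since $\theta+\theta^2/\sigma=\theta/\sigma$, we obtain in the original scale
$$q_{n+1,\alpha}\le\bigl(q_{n,\alpha}-\sigma\gamma_n|z_n|/5\bigr)_+\qquad\text{for all }\alpha. \tag{3.9}$$

**Step 4: large steps, $\gamma\ge\sigma/8$.** We show that (3.8) still holds and that
$$\sum_\alpha h_{n+1,\alpha}\le2\eta^2|z_n|,\qquad h_{n+1,\alpha}=0\ \text{ if }\delta_\alpha(z_n)\ge r. \tag{3.10}$$

Now $\lambda_n>2$, so $v_n=x_n$, and (3.5) reads
$$a_\alpha=\gamma\eta^{-2}\bigl(-c_\alpha-\langle\nu_\alpha,w\rangle\bigr)_+,\qquad c_\alpha=\beta_\alpha(1)+\tau_\alpha h_{n,\alpha}-\hat h_\alpha/\gamma. \tag{3.11}$$
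Since $\hat h_\alpha\le2h_{n,\alpha}$ and $\gamma\tau_\alpha\ge2$, we have $c_\alpha\ge\beta_\alpha(1)$. Choose $j$ with $\delta_{(j,\pm)}(z_n)\le r/2$. By (c), and by (b) at time $n-1$ if $n\ge1$,
$$c_{(j,\pm)}=b_\pm+O(\eta^2). \tag{3.12}$$

Keep the numbers $c_\alpha$ fixed, and replace $\gamma$ by $s\in[0,\gamma]$ in (3.4) and in the first equation of (3.11). The difference of the two sides of (3.4) is then continuous in $(s,w)$ and 1-strongly monotone in $w$. It has a unique zero $w(s)$, which is continuous in $s$. Moreover, $w(0)=\hat w$ and $w(\gamma)=w_{n+1}$.

Suppose that $s>0$ and $|w(s)|\le2$. For far $\alpha$, we have $c_\alpha\ge3>2\sqrt2$, so $a_\alpha=0$. Let $a^\pm$ be the sum of the $a_\alpha$ of sign $\pm$. Applying $p_\pm$ to (3.4) gives
$$p_\pm(w(s))=p_\pm(\hat w)+s\bigl(1-2a^\pm+O(\eta(1+a^++a^-))\bigr). \tag{3.13}$$
If $a^\pm>0$, then $p_\pm(w(s))\ge b_\pm-O(\eta)>p_\pm(\hat w)$ by (3.11) and (3.3). In all cases, therefore, $2a^\pm\le1+O(\eta(1+a^++a^-))$. It follows that $a^\pm\le\frac12+O(\eta)$, and that the error inside the parenthesis of (3.13) is $O(\eta)$. We now have three facts.

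1. By (3.13), $p_\pm(w(s))\le p_\pm(\hat w)+s(1+O(\eta))$.
2. If $s\ge\sigma/8$, then $p_\pm(w(s))\le b_\pm+O(\eta)$. This follows from (3.11), (3.12) and $a_{(j,\pm)}\le1$.
3. Either $a^\pm=0$ and $p_\pm(w(s))\ge p_\pm(\hat w)+s(1-O(\eta))$, or $p_\pm(w(s))\ge b_\pm-O(\eta)$.

Together with (3.3), they give
$$p_\pm(w(s))=\min\{p_\pm(\hat w)+s,\ b_\pm\}+O(\eta),$$
and in particular $|w(s)|<1$. By continuity, $|w(s)|$ never reaches 2. These estimates therefore hold at $s=\gamma$, which proves (3.8) and (3.10).

**Step 5: closing the induction.** Property (a) at time $n+1$ follows from (3.8). By (3.7) for small steps, and by $|w_{k+1}|<1$ for large ones,
$$|w_{k+1}|\le\frac{1+\theta}2|w_k|+O(\min\{\gamma_k,1\})\qquad(k\le n). \tag{3.14}$$

Properties (b) and (c) are trivial if $h_{n+1}=0$, so suppose that $h_{n+1}\ne0$. Since $q_0=0$, (3.9) shows that some step $\ell\le n$ is large. Take the last one. By (3.9) and (3.10),
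$$\sum_\alpha q_{n+1,\alpha}\le\sum_\alpha q_{\ell+1,\alpha}\le2\eta^2|z_\ell|/\sigma,\qquad h_{n+1,\alpha}=0\ \text{ if }\delta_\alpha(z_\ell)\ge r. \tag{3.15}$$

Suppose that $\ell\le k'\le n$ and $|z_k|\ge|z_\ell|/2$ for $\ell\le k\le k'$. Apply (3.9) to an index with $q_{n+1,\alpha}>0$, and then use (3.14). This gives
$$\sum_{\ell<k\le k'}\gamma_k=O(\eta^2),\qquad \sum_{\ell<k\le k'+1}|w_k|=O(1). \tag{3.16}$$
Hence $z_{k'+1}/z_\ell=1+O(\eta)$. By induction on $k'$, (3.16) holds for $k'=n$, and $|z_{n+1}|\ge|z_\ell|/2$. With (3.15), this proves (b).

By (3.8), $\operatorname{Im}w_{\ell+1}\ge\sigma/8-\sigma/100-O(\eta)\ge\sigma/9$. By (3.7) and (3.16),
$$\sum_{\ell<k\le n}|w_{k+1}-\theta_kw_k|=O(\eta).$$
Since $0\le\theta_k\le\theta$, it follows that
$$\arg\frac{z_{n+1}}{z_\ell}=\eta\sum_{\ell<k\le n+1}\operatorname{Im}w_k+O(\eta^2)\ge\frac{\sigma\eta}{10}=2r .$$
This angle is also $O(\eta)$. Thus $\delta_\alpha(z_{n+1})\le r/2$ implies $\delta_\alpha(z_\ell)\ge r$, and (3.15) proves (c).

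**Step 6: the size of $z_n$.** Put
$$\Sigma=\sum_{k<n}\min\{\gamma_k,1\}^2=N(t)+t^{-2}S_2(t).$$
There are $O(\Sigma)$ large steps before time $n$. By (3.14), $\sum_{k\le n}|w_k|^2=O(\Sigma)$. By (3.16), the sum of $\gamma_k$ over the small steps $k<n$ with $h_{k+1}\ne0$ is $O(\eta^2\Sigma)$.

Let $u_k=\operatorname{Re}w_k=\frac12(p_-(w_k)-p_+(w_k))$. We have
$$(-u_{k+1})_+\le\theta(-u_k)_++\epsilon_k .$$
For a small step, $\epsilon_k$ is the size of the error in (3.7). For a large step, $\epsilon_k=O(\eta)$ by (3.8) and $b_-\ge b_+$. Summing gives
$$\sum_{k\le n}(-u_k)_+=O\bigl(\eta\Sigma+\mu S_1(t)/\eta\bigr).$$
If $\gamma_k>1$, then (3.8) gives $u_{k+1}\ge\frac12(1-\frac\sigma{100}-\frac12)-O(\eta)\ge\frac15$. Therefore
$$\log|z_n|=\eta\sum_{k\le n}u_k+O(\eta^2\Sigma)\ge\frac\eta5N(t)-O\bigl(\eta^2\Sigma+\mu S_1(t)\bigr)\ge\Psi(\eta,\mu,t)$$
for a suitable $M_1$. This proves the first inequality.

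Finally, consider any element of $\nabla\hat F(x_n)+\hat Kx_n+N_C(x_n)$. If $h_n=0$, its $z$-component has modulus at least $(\eta-3\rho)|z_n|\ge\eta|z_n|/2$. If some $h_{n,\alpha}>0$, its $\alpha$-component is at least $\beta_\alpha(z_n)|z_n|\ge|z_n|/2$, by (3.2). Division by $t$ proves the second inequality. ∎

*Proof of Theorem 3.1.* Take $M_1$ and $\eta_0$ from Proposition 3.3, and set
$$\eta_j=\min\{\eta_0,\varepsilon_0/4\},\qquad \mu_j=t_j^{-3/2}.$$
Condition (S3) holds because $\sum_{l\le j}t_l^{1/2}\le4t_j^{1/2}$. Choose $j_0$ so large that (S1), (S2), (3.1) and $t_j^{-1/2}\le\omega$ hold for $j\ge j_0$.

Let $\kappa\ge\kappa_0:=1/\mu_{j_0}$, and let $L$ be the largest index with $\mu_L\ge1/\kappa$. Then $\mu_L\le3/\kappa$ and $L=O(\log\kappa)$. Form the direct sum of the blocks with parameters $(\eta_j,\mu_j,t_j)$, $j_0\le j\le L$. Its function is $(1/\kappa)$-strongly convex, and its dimension is $O(\log\kappa)$.

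Multiply the starting point of block $j$ by $e^{j-L}$, so that $\|x_0\|^2\le(1-e^{-2})^{-1}$. For every admissible sequence and every $n$, Proposition 3.3 and Lemma 2.2 give
$$\|x_n\|\ge\max_je^{j-L+\Psi_j}\ge e^{-1-6M_2n/\kappa}\ge\tfrac13e^{-6M_2n/\kappa}\|x_0\|.\qquad∎$$

*Proof of Theorem 3.2.* This time set
$$\eta_j=\varepsilon_0/j,\qquad \mu_j=\eta_j^{-6}t_j^{-2}.$$
The left side of (S3) is at most $j\eta_j\mu_j=\varepsilon_0\mu_j$. Conditions (S1), (S2), (3.1) and $t_j^{-1/2}\le\omega$ again hold for large $j_0$.

Form the Hilbert direct sum of all blocks $j\ge j_0$, and multiply the starting point of block $j$ by $1/j$. The function of each block lies between $0$ and $\frac12\|\cdot\|^2$, so the sum is a conic problem on $\ell^2$. Its only solution is 0, since each block is strongly convex.

Given $n\ge2$, let $L\ge j_0$ be the smallest index with $\mu_Ln\le1$. Then $L=O(\log n)$ and $t_L=O(\sqrt n\,(\log n)^3)$. For the index $j\le L$ provided by Lemma 2.2,
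$$\operatorname{dist}\bigl(0,(\nabla F+B)x_n\bigr)\ge\frac{\eta_j}{2jt_j}e^{-1-2M_2}\ge\frac{\varepsilon_0e^{-1-2M_2}}{2L^2t_L}\ge\frac{c'}{\sqrt n\,(\log n)^5}.$$
The sequence $x_0,\dots,x_n,Tx_n$ is also admissible. Applying this bound to its last term and using (2.1) completes the proof. ∎

**Remark 3.4.** For $x_n=T^nx_0$, Lemma 2.1(i) gives $\|x_n-x^*\|\le e^{-n/\kappa}\|x_0-x^*\|$. Thus Theorem 3.1 is sharp up to its constants.

By Lemma 2.1(ii), the residuals of the same sequence are square summable. They are also nonincreasing, and hence $O(n^{-1/2})$. Square summability shows that the exponent 5 in Theorem 3.2 cannot be lowered to $1/2$. In particular, the logarithmic factor cannot be removed.

## 4 Applications

### 4.1 Adaptive, random and learned step sizes

The problem in Theorem 3.1 does not depend on the sequences $\{\lambda_n\}$ and $\{\theta_n\}$, so it does not matter how they are produced.

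**Theorem 4.1.** *On the problem of Theorem 3.1, any procedure that generates an admissible sequence from $x_0$ needs at least $(\kappa/M)\log(1/(3\varepsilon))$ iterations to reach relative accuracy $\varepsilon<1/3$. This holds for every outcome of its random choices, even if it knows $F$, $B$ and $x^*$ and rejected trial steps are not counted.*

This covers exact and backtracking searches over $\lambda_n$, the Barzilai–Borwein rule [15], and steps trained on the problem itself. By contrast, if $B=0$ and $F$ is a strongly convex quadratic on $\mathbb R^d$, then the $d$ reciprocal eigenvalues of its Hessian, used as steps, solve the problem exactly.

The constant $M$ is large. The theorem therefore does not conflict with the gains by constant factors reported in the tables of [3].

### 4.2 Variational inequality problem

A conic problem is the variational inequality
$$x^*\in C,\qquad \langle\nabla F(x^*)+Kx^*,\,y-x^*\rangle\ge0\quad\text{for all }y\in C.$$
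For $K=0$, algorithm (1.2) is the projected gradient method, and Theorem B applies. Theorem 3.1 shows that any fixed allowance $\|K\|\le\omega$, however small, raises the worst-case dependence on $\kappa$ from at most $\kappa^{0.787}$ to $\kappa$.

### 4.3 Saddle point problem

Take $F,K,C$ from Theorem 3.1 or 3.2, and consider the bilinearly coupled problem
$$\min_{x\in C}\max_{x'\in C}\ F(x)+\langle Kx',x\rangle-F(x'). \tag{4.1}$$
Its optimality condition is (1.1) with
$$A(x,x')=(\nabla F(x),\nabla F(x')),\qquad B(x,x')=\bigl(Kx'+N_C(x),\,Kx+N_C(x')\bigr).$$

**Theorem 4.2.** *The corresponding lower bound holds for every admissible sequence for (4.1) that starts at $(x_0,x_0)$.*

*Proof.* Let $\{x_n\}$ be generated for the original problem with the same parameters. The pairs $(x_n,x_n)$ satisfy the resolvent equations for (4.1), so by uniqueness they are its iterates. ∎

### 4.4 A method outside the admissible class

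The obstruction lies in the form of (1.3), and not in the information supplied by $\nabla F$ and $J_\lambda$. Accelerated schemes of the type in [16, 17] use only the monotonicity of $B$. We recall the standard argument for comparison.

Let $F$ be $\mu$-strongly convex, $\mu=1/\kappa$, and put $\tau=\sqrt\mu$ and $F_0=F-\frac\mu2\|\cdot\|^2$. Starting from $z_0=x_0$, define
$$v_n=(1-\tau)x_n+\tau z_n,\qquad x_{n+1}=(1-\tau)x_n+\tau z_{n+1},$$
where $z_{n+1}$ is determined by
$$\tau(z_n-z_{n+1})-\nabla F_0(v_n)-\mu z_{n+1}\in Bz_{n+1}.$$
Each iteration uses one gradient and one resolvent.

Let $D(x)=F_0(x)-F_0(x^*)-\langle\nabla F_0(x^*),x-x^*\rangle$. Smoothness and convexity give
$$D(x_{n+1})\le(1-\tau)D(x_n)+\tau\langle\nabla D(v_n),z_{n+1}-x^*\rangle+\tfrac\mu2\|z_{n+1}-z_n\|^2,$$
while the monotonicity of $B$ gives
$$\langle\nabla D(v_n),z_{n+1}-x^*\rangle\le\tau\langle z_n-z_{n+1},z_{n+1}-x^*\rangle-\mu\|z_{n+1}-x^*\|^2 .$$
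Hence $D(x_n)+\frac\mu2(1+2\tau)\|z_n-x^*\|^2$ decreases by a factor of at least $1+\tau$ in each iteration. Relative accuracy $\varepsilon$ is reached in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations.

## 5 Conclusion

For the sum of a smooth strongly convex gradient and a maximal monotone operator, the worst-case complexity of forward–backward splitting has order $\kappa\log(1/\varepsilon)$ for large $\kappa$, even with the best steps for the given problem. Without strong convexity, the best residual rate is $n^{-1/2}$ up to logarithmic factors. The same holds for the inertial schemes described by (C1)–(C3).

The results do not cover inertial parameters tending to 1, extrapolated gradients on steps longer than 2, relaxation, viscosity terms, or averaged outputs. The exact power of the logarithm in Theorem 3.2 remains open.
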